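# Multi-Robot Multitask Coverage: Commensurate Teams and Ratio Locking

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robot equipped for two tasks must serve both from one position. We determine when this constraint is harmless for a large team in the plane, and how optimal deployments respond when it is not. Suppose that every robot can perform a first task and one robot in $K$ can also perform a second. The team asymptotically matches two dedicated teams with the same equipment if and only if the demands are proportional and $K$ is a Löschian number $a^2+ab+b^2$ (Euclidean metric) or a perfect square (grid metric). For general two-task teams and demands, we find the exact share of dual-purpose robots that can be used without loss. Near a lossless ratio $K>1$, the loss is linear in the Euclidean metric and quadratic on grids. As a result, optimal Euclidean deployments lock: their local composition can pass a Löschian number only by staying equal to it on an open region. This also yields the exact asymptotic cost for an open set of demand pairs.

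## I. Introduction

Mounting several payloads on one vehicle is a common way to make a fleet versatile. In wildfire response, for instance, all robots may carry cameras while some also carry extinguishers. This saves vehicles, but it ties the tasks together. Cameras and extinguishers each have an ideal layout, and a robot with both must belong to both layouts.

The multitask coverage cost of Wei, McDonald, and Srivastava [1] captures this coupling: each task has its own partition, while all tasks share one configuration. Their example has nine robots, three of which are firefighters. It suggests a question about team design. *For which compositions is multitasking free, in the sense that the team covers each task as well as if every payload had its own vehicle?* The answer turns out to be arithmetic. For a large team and uniform demands, one firefighter in three is free in open terrain but not on a grid. One in four is free in both, and one in two is free in neither.

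Coverage control by Lloyd descent was developed in [2]. Teams with several sensing modalities or event types are treated in [3], [4], and [1] adds federated communication and learning. These works design algorithms for reaching good deployments. To our knowledge, the dependence of the optimal cost on the composition of the team has not been determined.

For a single task, the optimal cost of a large team is given by Zador's formula [5] and Fejes Tóth's hexagon theorem [6]. Nearly optimal configurations are known to be nearly hexagonal [7]–[10]. Our Lemma 4 is a version of these stability results, which we prove in the form we need.

Nested hexagonal lattices were proposed by Christaller [11] and Lösch [12] as a model for hierarchies of towns. The optimality of hexagonal market areas for one good is proved in [13]. Hierarchies have been optimized numerically [14] and obtained as bifurcating equilibria [15]. That a nested pair of hexagonal lattices is optimal at its own ratio, for uniform demands, is immediate from [6]. We know of no converse, and of no proof that such a pair stays optimal when the demands favor a different ratio. Our constructions draw on similar sublattices, as used in source coding [16], and on coincidence lattices [17]. The locking we find resembles the commensurate phases of solid-state physics [18].

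This paper makes three contributions. First, we characterize the two-task teams for which multitasking is asymptotically free, for all positive continuous demands and both metrics (Theorem 8). Second, we find the exact order of the loss near a free ratio (Theorem 11). Third, we prove that optimal Euclidean deployments lock onto Löschian ratios and derive a cost formula, which fails on grids (Theorem 12). All lower bounds apply to arbitrary deployments, with no periodicity assumed.

Section II collects background, and Section III formulates the problem. Section IV characterizes free multitasking, and Section V treats the loss and locking. Section VI revisits the firefighting example, and Section VII concludes.

## II. Background

### A. Single Task Coverage by a Large Team

The environment is $Q=[0,1]^2$. The norm $\|\cdot\|$ is the Euclidean norm or the $\ell_1$ norm, and we call the latter the *grid metric*. We write $d(x,X)$ for the distance from a point to a set, and $|X|$ for cardinality or area. A *demand* is a continuous function $\phi:Q\to(0,\infty)$. Fix $r\ge1$ and put
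$$s=r/2,\qquad \beta=1/(1+s).$$
Robots at a finite set $X\subset Q$ incur the cost $H_\phi(X)=\int_Q d(u,X)^r\phi(u)\,du$.

Let $T$ be the regular hexagon in the Euclidean case and the $\ell_1$ ball in the grid case, with unit area and center $0$. Let $\gamma=\int_T\|x\|^r dx$. As $L\to\infty$, the least cost of $\nu L^2$ robots is asymptotic to $L^{-r}Z(\phi,\nu)$ [5], where
$$Z(\phi,\nu)=\gamma\int_Q\phi\,\rho^{-s}=\gamma\nu^{-s}\Big(\int_Q\phi^\beta\Big)^{1/\beta},\qquad \rho=\frac{\nu\,\phi^\beta}{\int_Q\phi^\beta}.\tag{1}$$

### B. Perfect Sets

**Definition 1 (Perfect set).** In the Euclidean case, a perfect set of density $\rho$ is a rotated and translated hexagonal lattice with $\rho$ points per unit area. In the grid case, it is the set of centers of a tiling of the plane by $\ell_1$ balls of area $1/\rho$.

The mean of $d(\cdot,\Lambda)^r$ for such a set $\Lambda$ is $\gamma\rho^{-s}$. In the grid case we describe point sets in coordinates rotated by $45^\circ$, so that balls are axis-parallel squares. We use three classical facts.

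- **(F1)** In a subdivision of a square into convex polygons, the average number of sides is at most six [9, Lemma 9].
- **(F2)** A tiling of the plane by translates of a square consists of rows, each shifted arbitrarily along itself, or of such columns (see, e.g., [19]).
- **(F3)** The hexagonal lattice $\mathbb E=\mathbb Z[e^{i\pi/3}]\subset\mathbb C$ is a principal ideal domain. The values $|\zeta|^2$ for nonzero $\zeta\in\mathbb E$ are the *Löschian numbers* $1,3,4,7,9,12,13,\dots$. They are the positive integers in which every prime congruent to $2$ modulo $3$ has even exponent (see, e.g., [20]).

**Definition 2 (Commensurate ratios).** The set $\mathcal K$ consists of the Löschian numbers in the Euclidean case and of the positive perfect squares in the grid case.

For $K\in\mathcal K$ and $\rho>0$, there are perfect lattices $\Lambda_1\supseteq\Lambda_2$ of densities $K\rho$ and $\rho$. They are dilates of $\mathbb E\supseteq\zeta\mathbb E$ or of $\mathbb Z^2\supseteq m\mathbb Z^2$.

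## III. Problem Formulation

### A. Two-Task Coverage with Heterogeneous Equipment

There are two tasks, with demands $\phi^1,\phi^2$, and $N_0$ robots. Each robot is equipped for at least one task, and $N_j$ robots are equipped for task $j$. Thus $N_1+N_2-N_0$ robots are *dual*, that is, equipped for both. In the notation of [1], the service cost is $f_i^j(d)=d^r$ if robot $i$ is equipped for task $j$, and the prohibitive $d^r+2^r$ otherwise. As in [1], robots may share a position.

Minimizing over configurations and partitions gives
$$\mathcal H^*(N_0,N_1,N_2)=\min\big\{H_{\phi^1}(X_1)+H_{\phi^2}(X_2):\ |X_j|\le N_j,\ j=0,1,2\big\},\tag{2}$$
where $X_0=X_1\cup X_2$ throughout. To see that every pair in (2) can be staffed, put as many dual robots as possible on distinct common points. The three constraints then leave enough suitable robots for the remaining needs. We use (2) to define $\mathcal H^*$ for all real arguments at least one.

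**Remark 1 (Graph environments).** Divide $Q$ into $n\times n$ pixels and move the demand of each pixel to its center. The grid graph on the centers, as used in [1], carries the grid metric. The complete graph with Euclidean weights carries the Euclidean metric. By Minkowski's inequality, discretization changes the $r$-th root of each task's cost by $O(1/n)$. Hence our asymptotic results hold on these graphs whenever $n/\sqrt{N_0}\to\infty$.

### B. The Large-Team Limit

Let $N_j=\nu_jL^2$ with $L\to\infty$, and dilate $Q$ to $LQ$. A *deployment* is a pair of nonempty finite sets $X_1,X_2\subset LQ$. Its normalized costs are
$$E_j=L^rH_{\phi^j}(X_j/L)=L^{-2}\int_{LQ}d(x,X_j)^r\phi^j(x/L)\,dx.$$

A *pattern* is a pair of nonempty sets $Y_1,Y_2\subset\mathbb R^2$, each a finite union of translates of some lattice. A *layout* assigns a pattern to each rectangle of a finite subdivision of $Q$. For the pattern at $u$, let $n_j(u)$ be the density of $Y_j$, where $Y_0=Y_1\cup Y_2$. Let $e_j(u)$ be the mean of $d(\cdot,Y_j)^r$.

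**Lemma 1 (Patching).** *For every layout there are deployments with $L^{-2}|X_j|\to\int_Q n_j$ for $j=0,1,2$ and $E_j\to\int_Q\phi^je_j$ for $j=1,2$.*

*Proof.* Restrict each pattern to its dilated rectangle and take the union. The function $d(\cdot,X_j)$ is bounded uniformly in $L$. It agrees with the periodic function $d(\cdot,Y_j)$ except near the rectangle boundaries, on a set of area $O(L)$. ∎

Conversely, cut $LQ$ into $\lceil\sqrt L\,\rceil^2$ square *blocks* of side $\ell\sim\sqrt L$. Assign each point of a deployment to one block containing it. Let $X_j^B$ consist of the points of $X_j$ assigned to $B$, together with $O(\ell^{3/2})$ points that form an $\ell^{-1/2}$-net of $\partial B$. We use the same net for all $j$. For $Lu\in B$, define the *block statistics*
$$n_j(u)=\frac{|X_j^B|}{|B|},\qquad e_j(u)=\frac1{|B|}\int_Bd(x,X_j^B)^r\,dx.$$
Repeating each block periodically gives a layout whose densities and mean costs are at most these numbers.

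**Lemma 2 (Cutting).** *For deployments with bounded $E_1,E_2$, the block statistics satisfy*
$$\int_Qn_j=L^{-2}|X_j|+o(1),\qquad\int_Q\phi^je_j\le E_j+o(1).$$

*Proof.* Each net has $o(|B|)$ points. Suppose that the point of $X_j$ nearest to $x\in B$ is not assigned to $B$. Then the segment joining them meets $\partial B$. Hence $d(x,X_j^B)\le d(x,X_j)+\ell^{-1/2}$ on $B$. Now apply Minkowski's inequality, noting that $\phi^j$ varies by a factor $1+o(1)$ on each block. ∎

**Lemma 3 (Limit cost).** *For $\nu=(\nu_0,\nu_1,\nu_2)\in(0,\infty)^3$, the limit*
$$\mathcal J(\nu)=\lim_{L\to\infty}L^r\,\mathcal H^*(L^2\nu)$$
*exists. It is finite, convex, continuous, and nonincreasing. Every layout satisfies*
$$\mathcal J\Big(\int n_0,\int n_1,\int n_2\Big)\le\int(\phi^1e_1+\phi^2e_2).\tag{3}$$

*Proof.* Let $\underline{\mathcal J}$ and $\overline{\mathcal J}$ be the lower and upper limits. Both are nonincreasing and homogeneous of degree $-s$. Lemma 1 and homogeneity give (3) for $\overline{\mathcal J}$, which is therefore finite.

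Fix $\nu,\nu'$ and $t\in(0,1)$. By Lemma 2, up to arbitrarily small errors, there is a layout with counts at most $\nu$ and cost at most $\underline{\mathcal J}(\nu)$. The same holds for $\nu'$. Overlay the two subdivisions and cut the rectangles into thin strips. Use the first layout on a fraction $t$ of each strip and the second on the rest. Then (3) and homogeneity give
$$\overline{\mathcal J}(t\nu+(1-t)\nu')\le t\underline{\mathcal J}(\nu)+(1-t)\underline{\mathcal J}(\nu').$$
Taking $\nu'=\nu$ shows that the limit exists. Convexity follows, and with it continuity. ∎

**Definition 3 (Free multitasking).** Multitasking is *free* for $\nu$ if $\mathcal J(\nu)=Z(\phi^1,\nu_1)+Z(\phi^2,\nu_2)$.

The right side is the cost of two dedicated teams, and it is always a lower bound on $\mathcal J(\nu)$. A team is *nested* if $\nu_0=\nu_1\ge\nu_2$. In that case we may assume $X_2\subseteq X_1$. We write $W(\nu_1,\nu_2)=\mathcal J(\nu_1,\nu_1,\nu_2)$, a convex function on $(0,\infty)^2$.

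## IV. Free Multitask Coverage

We first show that a nearly optimal set is locally close to a perfect one. We then count the points that two perfect sets can share.

### A. Defects

For a nonempty finite subset $X$ of a square $B$ and a reference density $\rho>0$, define the *deficit*
$$D_\rho(X)=\int_Bd(x,X)^r\,dx+s\gamma\rho^{-1-s}|X|-(1+s)\gamma\rho^{-s}|B|.\tag{4}$$
We say that sets $X^n$ *converge* to a discrete set $\Lambda$ if the following holds in every disc whose boundary avoids $\Lambda$: for large $n$, the points of $X^n$ are in bijection with those of $\Lambda$, and they converge to them.

**Lemma 4 (Defects).** *One can attach a defect $\delta(x)\ge0$ to each $x\in X$ so that the following hold.*

1. *$\sum_x\delta(x)\le D_\rho(X)$. In particular, $D_\rho(X)\ge0$.*
2. *Points with defect below $\tau_0$ are at mutual distance at least $\tau_0$. Here $\tau_0>0$ is uniform for $\rho$ in compact subsets of $(0,\infty)$.*
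3. *Let $(X^n,B^n,\rho_n)$ satisfy $0\in X^n$, $d(0,\partial B^n)\to\infty$, and $\rho_n\to\rho>0$. If the defects tend to zero uniformly on bounded sets, then a subsequence of $X^n$ converges to a perfect set of density $\rho$.*

*Proof.* Dilating $X$ and $B$ gives $D_1(\sqrt\rho X)=\rho^{1+s}D_\rho(X)$, so we may take $\rho=1$. Define $R_*$ by $R_*^r=(1+s)\gamma$. Let $C_x\subseteq B$ be the Voronoi cell of $x$, with ties broken by a fixed order. Then
$$D_1(X)=\sum_{x\in X}\Big[s\gamma+\int_{C_x}\big(\|y-x\|^r-R_*^r\big)\,dy\Big].\tag{5}$$
Over a dilate of $T$ with center $x$ and area $A$, the integral equals $\gamma A^{1+s}-(1+s)\gamma A$. This has its unique minimum $-s\gamma$ at $A=1$.

**Step 1 (Grid metric):** Among all sets, the integral in (5) is minimized by the ball of radius $R_*$. This ball is therefore $x+T$, and the bracket equals
$$\delta(x):=\int_{C_x\triangle(x+T)}\big|\,\|y-x\|^r-R_*^r\big|\,dy.\tag{6}$$
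This proves statement 1.

If $x+T$ and $x'+T$ overlap in area at least $\epsilon$, then one of the two cells misses area at least $\epsilon/2$ of its ball. Hence $\delta(x)+\delta(x')\ge c(\epsilon)>0$. This proves statement 2. It also gives a subsequential limit $\Lambda$ in statement 3, whose balls do not overlap.

If these balls failed to cover the plane, then $d(\cdot,X^n)\ge R_*+\epsilon$ on a fixed disc, for some $\epsilon>0$ and all large $n$. Since $0\in X^n$, this disc is served by boundedly many points in a bounded set. By (6), their defects cannot all tend to zero. So $\Lambda$ is perfect.

**Step 2 (One side of a Euclidean cell):** Now $C_x$ is a convex polygon. Assume for the moment that $x$ is interior to it. Let
$$g(R)=\frac{R^{r+2}}{r+2}-\frac{R_*^rR^2}{2}.$$
This function strictly decreases on $[0,R_*]$ and strictly increases afterwards. Consider a side whose line is at distance $h$ from $x$, and which spans the angles $[a,b]\subset(-\pi/2,\pi/2)$ measured from the perpendicular. The triangle over this side contributes
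$$I(h,a,b)=\int_a^bg(h\sec t)\,dt$$
to the integral in (5). For $0<\omega<\pi$, let $I_*(\omega)=\min_hI(h,-\omega/2,\omega/2)$. We claim that $I(h,a,b)\ge I_*(b-a)$, with strict inequality unless $a=-b$.

Let $\vartheta:[0,b-a]\to[0,\pi/2)$ be the increasing rearrangement of $|t|$ on $[a,b]$. It is piecewise linear, with $\vartheta(0)\ge0$ and slopes at least $1/2$. Put $p(v)=h\sec\vartheta(v)$. The ratio $p(v)/\sec(v/2)$ has logarithmic derivative
$$\vartheta'\tan\vartheta-\tfrac12\tan(v/2)\ge0,$$
and it is constant only if $a=-b$.

Choose $v_0$ for which $p(v_0)$ is closest to $R_*$, and set $h'=p(v_0)/\sec(v_0/2)$. For every $v$, the value $h'\sec(v/2)$ lies between $p(v_0)$ and $p(v)$. Therefore $g(h'\sec(v/2))\le g(p(v))$, strictly wherever the arguments differ. Integrating proves the claim.

**Step 3 (Convexity in the angle):** As a function of $h$, the integral $I$ has the form $c_1h^{r+2}-c_2h^2$ with $c_1,c_2>0$. Its minimizer is unique and is characterized by the mean of $\|y-x\|^r$ along the side being $R_*^r$. For a symmetric side, with $R=h\sec(\omega/2)$, this reads
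$$R^r\int_0^1\big(1-(1-v^2)\sin^2(\omega/2)\big)^{r/2}\,dv=R_*^r.$$
Thus $R>R_*$, and $R$ strictly increases with $\omega$. By the envelope theorem, $I_*'(\omega)=g(R)$, so $I_*$ is strictly convex. Since $I_*(0+)=0$, its tangent at $\pi/3$ has the form $\omega\mapsto\kappa'\omega-\kappa$ with $\kappa>0$.

**Step 4 (Summation and stability):** Give each side the defect $I(h,a,b)-\kappa'(b-a)+\kappa$, which is nonnegative by Steps 2 and 3. Let $\delta(x)$ be the sum over the $k_x$ sides of $C_x$. Since $2\pi\kappa'-6\kappa=6I_*(\pi/3)=-s\gamma$,
$$\delta(x)=s\gamma+\int_{C_x}\big(\|y-x\|^r-R_*^r\big)\,dy+\kappa(k_x-6).$$
For a fixed polygon, this expression is continuous in $x$. So it also defines $\delta(x)$ when $x\in\partial C_x$, and our conclusions extend to that case. Statement 1 follows from (5) and (F1).

Suppose that the defect of a side tends to zero. Then $b-a\to\pi/3$ and $I\to I_*(\pi/3)<0$. The bound $I\ge-2R_*^{r+1}h$ keeps $h$ away from zero. The triangle also stays bounded, since otherwise its area, and hence $I$, would be unbounded. By the equality cases above, $a\to-\pi/6$, $b\to\pi/6$, and $h$ tends to the inradius $h_*$ of $T$.

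Thus a cell with small defect is a hexagon close to a rotated copy of $T$ centered at $x$. This proves statement 2. In statement 3, the mirror images of $x$ in the six sides belong to $X^n$. A subsequential limit therefore has minimum distance $2h_*$, and each of its points has six neighbors at that distance. Such a set is a hexagonal lattice. ∎

Now let $X_1,X_2$ lie in a square $B$ of side $\ell\ge1$, with reference densities $\rho_1,\rho_2$. Put $D=D_{\rho_1}(X_1)+D_{\rho_2}(X_2)$.

**Definition 4 (Regular point).** A point $x\in X_1\cup X_2$ is *$(R,\tau)$-regular* if $d(x,\partial B)>R$ and, for $j=1,2$, every point of $X_j$ within distance $R$ of $x$ has defect below $\tau$ in $X_j$.

**Lemma 5 (Few irregular points).** *For $\tau\le\tau_0$, at most $C_R(D/\tau+\ell)$ points fail to be $(R,\tau)$-regular. The constant $C_R$ is uniform for reference densities in a compact subset of $(0,\infty)$.*

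*Proof.* At most $D/\tau$ points have defect at least $\tau$ in one of the two sets. The other points of each $X_j$ are $\tau_0$-separated. Hence $O_R(1)$ of them lie within $R$ of any given point, and $O_R(\ell)$ lie within $R$ of $\partial B$. ∎

### B. Coincidences

For $\rho_1\ge\rho_2>0$, define
$$\Theta(\rho_1,\rho_2)=\begin{cases}\rho_2/q,&\text{Euclidean case, }\rho_1/\rho_2=p/q\text{ with }p,q\text{ coprime and Löschian},\\ \rho_2/q,&\text{grid case, }\rho_1/\rho_2=p^2/q^2\text{ with }p,q\text{ coprime positive integers},\\ 0,&\text{otherwise.}\end{cases}$$
Extend $\Theta$ by symmetry. Like Thomae's function, it is nonzero only at certain rational ratios.

**Lemma 6 (Coincidences of perfect sets).** *Two perfect sets of densities $\rho_1,\rho_2$ have at most $\Theta(\rho_1,\rho_2)A^2+CA$ common points in any closed square of side $A\ge1$, where $C$ depends only on the densities. Moreover, some pattern of two such sets has an intersection of density $\Theta(\rho_1,\rho_2)$.*

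*Proof.* Assume $\rho_1\ge\rho_2$. The last assertion needs proof only when $\Theta>0$.

In the Euclidean case, suppose that there is a common point, and move it to $0$. Then $\Lambda_j=z_j\mathbb E$. The intersection is an $\mathbb E$-submodule of $z_1\mathbb E$, so by (F3) it equals $z\mathbb E$ for some $z$. If $z\ne0$, write $z=z_1\zeta_1=z_2\zeta_2$ with $\zeta_j\in\mathbb E$. Then
$$\rho_1/\rho_2=|\zeta_1|^2/|\zeta_2|^2=p/q$$
in lowest terms. By (F3), $p$ and $q$ are Löschian. The intersection is a hexagonal lattice of density $\rho_2/|\zeta_2|^2\le\rho_2/q$, which gives the bound.

For attainment, choose $|\zeta_1|^2=p$ and $|\zeta_2|^2=q$. Then dilate the pair $\zeta_2\mathbb E,\ \zeta_1\mathbb E$, both of which contain $\zeta_1\zeta_2\mathbb E$.

In the grid case, let the tiles have sides $\sigma_1\le\sigma_2$. By (F2) and symmetry, we may assume that $\Lambda_2$ consists of rows. Whether $\Lambda_1$ consists of rows or of columns, its points on a horizontal line differ by multiples of $\sigma_1$. So two common points on a row of $\Lambda_2$ differ by a multiple of both $\sigma_1$ and $\sigma_2$. If $\sigma_2/\sigma_1$ is irrational, each row has at most one common point. If $\sigma_2/\sigma_1=p/q$ in lowest terms, at most every $q$-th point of the row is common. Only $O(A)$ rows meet the square, which gives the bound.

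For attainment, scale so that $\sigma_1=q$ and $\sigma_2=p$, and take
$$\Lambda_1=\{(qi,\ qk+p\,(i\bmod p))\}_{i,k\in\mathbb Z},\qquad\Lambda_2=\{(pi+q\,(k\bmod q),\ pk)\}_{i,k\in\mathbb Z}.$$
Both sets are invariant under $pq\,\mathbb Z^2$ and contain $(qc,pc)$ for $c=0,\dots,q-1$. These are $q$ of the $q^2$ points of $\Lambda_2$ in a period. ∎

**Lemma 7 (Coincidences of nearly optimal sets).** *Fix $\rho_1,\rho_2$, and consider pairs $X_1,X_2\subset B$ with $\ell\to\infty$ and $D=o(|B|)$. Then $|X_j|/|B|\to\rho_j$ for $j=1,2$, and*
$$\limsup|X_1\cap X_2|/|B|\le\Theta(\rho_1,\rho_2).$$

*Proof.* For a set $X$ with $n=|X|/|B|$, the inequality $D_n(X)\ge0$ gives
$$D_\rho(X)/|B|\ge\gamma n^{-s}+s\gamma\rho^{-1-s}n-(1+s)\gamma\rho^{-s}.\tag{7}$$
The right side is strictly convex in $n$, with minimum zero at $n=\rho$. This proves the first claim.

Fix $A\ge1$. We claim that there are $R$ and $\tau\le\tau_0$ such that any square of side $A$ containing an $(R,\tau)$-regular common point contains at most $\Theta A^2+CA$ common points. Otherwise, take counterexamples with $R\to\infty$ and $\tau\to0$, and move the regular point to the origin. By Lemma 4, a subsequence converges to two perfect sets that violate Lemma 6.

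Cover $B$ by $\lceil\ell/A\rceil^2$ squares of side $A$. By Lemma 5, only $o(|B|)$ points are irregular. So the upper limit is at most $\Theta+C/A$. Now let $A\to\infty$. ∎

### C. The Characterization

**Theorem 8 (Free multitasking).** *Let $\rho_j=\nu_j(\phi^j)^\beta/\int_Q(\phi^j)^\beta$ for $j=1,2$. Multitasking is free for $\nu$ if and only if*
$$\nu_1+\nu_2-\nu_0\le\int_Q\Theta\big(\rho_1(u),\rho_2(u)\big)\,du.\tag{8}$$

The left side is the normalized number of dual robots.

*Proof.* Write $Z_j=Z(\phi^j,\nu_j)$.

**Step 1 (Sufficiency):** Divide $Q$ into small squares. In each, choose a point $u$ at which $\Theta(\rho_1(u),\rho_2(u))$ is at least its average over the square. Use there the pattern of Lemma 6 with densities $\rho_1(u),\rho_2(u)$.

As the mesh tends to zero, $\int n_j\to\nu_j$ and $\int\phi^je_j\to Z_j$ for $j=1,2$, since these are Riemann sums. Also,
$$\limsup\int n_0\le\nu_1+\nu_2-\int\Theta\le\nu_0.$$
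Lemma 3 gives $\mathcal J(\nu)\le Z_1+Z_2$.

**Step 2 (Necessity):** Cut optimal deployments into blocks. For $Lu\in B$, put
$$\Delta_j(u)=D_{\rho_j(u)}(X_j^B)/|B|\ge0.$$
By (1), the function $s\gamma\phi^j\rho_j^{-1-s}$ is the constant $sZ_j/\nu_j$. Hence (4) and Lemma 2 give
$$\int_Q\phi^j\Delta_j\le E_j+sZ_j-(1+s)Z_j+o(1)=E_j-Z_j+o(1).$$
If multitasking is free, both $\Delta_j$ tend to zero in $L^1$, and so almost everywhere along a subsequence. Lemma 7 then gives
$$\liminf n_0(u)\ge\rho_1(u)+\rho_2(u)-\Theta(\rho_1(u),\rho_2(u))$$
for almost every $u$. Since $\int n_0\le\nu_0+o(1)$, Fatou's lemma yields (8). ∎

**Corollary 9 (Nested teams).** *Multitasking is free for a nested team if and only if $\phi^1/\phi^2$ is constant and $\nu_1/\nu_2\in\mathcal K$.*

*Proof.* Condition (8) becomes $\int\rho_2\le\int\Theta$. We always have $\Theta\le\rho_2$, with equality exactly when $\rho_1/\rho_2\in\mathcal K$. A continuous function on $Q$ that lies in $\mathcal K$ almost everywhere is constant. ∎

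**Remark 2 (Smooth demands).** If $\phi^1/\phi^2$ is real analytic and nonconstant, its level sets have zero area, and the right side of (8) vanishes. For nonproportional Gaussian mixtures, therefore, no positive share of dual robots is free.

**Remark 3 (More tasks).** For $M$ tasks with $X_1\supseteq\dots\supseteq X_M$, multitasking is free exactly when all demands are proportional and all consecutive ratios lie in $\mathcal K$. Necessity is Corollary 9 applied to consecutive pairs. Sufficiency follows by patching chains of perfect lattices.

## V. Ratio Locking in Nested Teams

### A. Rigidity of the Ratio

Stability of the two sets separately controls $|X_1|/|X_2|$ only up to the square root of the relative deficit; see (7). Nesting gives a linear bound. The reason is that a small deformation of a lattice and a sublattice cannot change the index.

**Lemma 10 (Rigidity).** *In the Euclidean case, let $K\in\mathcal K$. There is a constant $C$, depending only on $K$ and $r$, such that all nonempty finite sets $X_2\subseteq X_1$ in a square $B$ of side $\ell\ge1$ satisfy*
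$$\big||X_1|-K|X_2|\big|\le C\big(D_K(X_1)+D_1(X_2)+\ell\big).$$

*Proof.* The reference densities are $K$ and $1$.

**Step 1 (Holes):** Let $S$ be a maximal $R_1$-separated subset of $\{x\in B:d(x,X_2)\ge R_1\}$. The discs of radius $R_1/4$ around $S$ are disjoint, and at least a quarter of each lies in $B$. On these discs, adding $S$ to $X_2$ reduces the distance from at least $3R_1/4$ to at most $R_1/4$. For a large constant $R_1$, it follows that
$$0\le D_1(X_2\cup S)\le D_1(X_2)-|S|.$$
So the points at distance at least $R_1$ from $X_2$ are covered by at most $D$ discs of radius $R_1$.

**Step 2 (A transport rule):** Let $a$ be the minimum distance of a hexagonal lattice of density $K$. Let $[x,y]$ be the integer nearest to $\|x-y\|^2/a^2$, with ties rounded down. Each $x\in X_1$ divides a unit mass equally among the points $y\in X_2$ that minimize $[x,y]$, provided that the minimum is at most $K$. Otherwise it sends nothing. No mass travels farther than $R_0=a\sqrt{K+1}$.

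For perfect lattices $\Lambda_2\subseteq\Lambda_1$, the covering radius of $\Lambda_2$ is $a\sqrt{K/3}$, so every point sends its mass. The rule commutes with translations by $\Lambda_2$, which has index $K$. Hence each point of $\Lambda_2$ receives exactly $K$.

**Step 3 (Exactness at regular points):** We claim that there are $R$ and $\tau\le\tau_0$ with the following property. If $y\in X_2$ is $(R,\tau)$-regular, then $y$ receives exactly $K$, and every point of $X_1$ within $R_1$ of $y$ sends its mass.

Otherwise, take counterexamples with $y=0$, $R\to\infty$, and $\tau\to0$. By Lemma 4, a subsequence converges to perfect lattices $\Lambda_2\subseteq\Lambda_1$. All squared distances in $\Lambda_1$ are integer multiples of $a^2$. So in any fixed disc, the rounded values $[\cdot,\cdot]$ are eventually *equal* to those of the limit. The property depends only on the points within $2R_0+R_1$ of the origin, so this contradicts Step 2.

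**Step 4 (Counting):** Each regular point of $X_2$ receives $K$, and the total mass is at most $|X_1|$. Lemma 5 gives $K|X_2|\le|X_1|+C(D+\ell)$.

Conversely, consider the points of $X_1$ that are $(R+R_0+R_1,\tau)$-regular and lie within $R_1$ of $X_2$. Each sends its whole mass to $(R,\tau)$-regular points. Hence there are at most $K|X_2|$ of them. By Lemma 5, Step 1, and the separation of regular points, at most $C(D+\ell)$ points of $X_1$ remain. ∎

### B. The Price of a Nearly Commensurate Team

For constant demands $\phi^j\equiv w_j$, define the *price of multitasking* at the ratio $t\ge1$ by
$$\Pi(t)=W(t,1)-\gamma(w_1t^{-s}+w_2).$$
It is continuous and nonnegative. By Corollary 9, its zero set is $\mathcal K$.

**Theorem 11 (Order of the price).** *Let $K\in\mathcal K$ and $K>1$. There are $c,C>0$ such that, for all $t$ near $K$,*
$$\begin{aligned}c\,|t-K|&\le\Pi(t)\le C\,|t-K|&&\text{in the Euclidean metric},\\ c\,(t-K)^2&\le\Pi(t)\le C\,(t-K)^2&&\text{in the grid metric}.\end{aligned}$$

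*Proof.* Take optimal nested deployments in $B=LQ$. Adding points never increases the cost, so we may assume $|X_1|=\lfloor tL^2\rfloor$ and $|X_2|=\lfloor L^2\rfloor$. Then
$$L^{-2}\big(w_1D_t(X_1)+w_2D_1(X_2)\big)\to\Pi(t).\tag{9}$$

**Step 1 (Euclidean metric):** The convex function $W$ is locally Lipschitz, which gives the upper bound. By (4) and Taylor's formula,
$$L^{-2}\big(D_K(X_1)-D_t(X_1)\big)=O((t-K)^2)+o(1).$$
Lemma 10 and (9) now give $|t-K|\le C\,\Pi(t)+C(t-K)^2$, which proves the lower bound.

**Step 2 (Grid metric, upper bound):** Let $K=m^2$, and measure lengths in units of the side of $T$. Take $Y_2=\mathbb Z^2$. Let $Y_1$ consist of rows at the heights $m^{-1}\mathbb Z$. Rows of integer height carry the points $m^{-1}\mathbb Z$, and the other rows carry $bm^{-1}\mathbb Z$. For rational $b$, this is a nested pattern with ratio
$$t=m+m(m-1)/b.$$

Let each point of $Y_1$ serve the centered rectangle of height $1/m$ whose width is the spacing of its row. The resulting mean cost $\bar e(t)$ is an affine function of $\int_{[0,1]^2}\max(bx,y)^r\,dx\,dy$. It therefore has a Lipschitz derivative near $t=K$. By (1), $\bar e(t)\ge\gamma t^{-s}$, and equality holds at $t=K$. Hence
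$$\bar e(t)=\gamma t^{-s}+O((t-K)^2).\tag{10}$$
Since $Y_2$ is perfect, (3) gives the upper bound for rational $t$. Continuity gives it for all $t$.

**Step 3 (Grid metric, lower bound):** Use the reference densities $t$ and $1$, for which the tiles have sides $t^{-1/2}$ and $1$. We claim that there are $R,c>0$ such that no point of $X_2$ is $(R,c(t-K)^2)$-regular when $0<|t-K|<c$. Lemma 5 then gives $|X_2|\le C(D/(t-K)^2+L)$, and (9) finishes the proof.

If the claim fails, there are nested pairs with $0\in X_2^n$ and $\epsilon_n=|t_n-K|\to0$, whose defects are $o(\epsilon_n^2)$ uniformly on bounded sets. By Lemma 4, we may assume that they converge to perfect sets $\Lambda_2\subseteq\Lambda_1$, with tile sides $1$ and $1/m$.

Suppose that two tiles of $\Lambda_j$ share a vertical segment of positive length. Let $x_n,x_n'\in X_j^n$ converge to their centers. Let $b_n$ be the horizontal distance between these points minus the reference tile side for $X_j^n$. Fix a small square around an interior point of the segment. For large $n$, this square is served only by $x_n$ and $x_n'$, and distances to both are given by the horizontal coordinate.

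The square contains a vertical strip of width $|b_n|$ that lies in neither reference ball if $b_n>0$, and in both if $b_n<0$. Each point of the strip belongs to exactly one of the two cells. By (6), the middle third of the strip contributes at least $c'b_n^2$ to $\delta(x_n)+\delta(x_n')$, with $c'>0$ independent of $n$. Thus $b_n=o(\epsilon_n)$.

By (F2) and symmetry, we may assume that $\Lambda_2$ consists of rows. Then $(1,0)\in\Lambda_2$, and we let $y_n\in X_2^n$ converge to it. The estimate for $j=2$ shows that the horizontal coordinate of $y_n$ is $1+o(\epsilon_n)$.

A horizontal line at a small generic height crosses $m+1$ tiles of $\Lambda_1$, from the tile at $0$ to the tile at $(1,0)$. Consecutive tiles share vertical segments of positive length. The estimate for $j=1$ shows that the same coordinate is $mt_n^{-1/2}+o(\epsilon_n)$. This is a contradiction, because $|1-mt_n^{-1/2}|\sim\epsilon_n/(2K)$. ∎

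### C. Locking under Spatially Varying Demands

When $\phi^1/\phi^2$ varies, dedicated teams would use a continuously varying ratio of densities. A nested team gains at first order by following this variation. In the Euclidean metric it also pays at first order for leaving $\mathcal K$, and for small variations the payment is larger.

A sequence of nested deployments is *asymptotically optimal* if $|X_j|\le\nu_jL^2$ and $E_1+E_2\to W(\nu_1,\nu_2)$. A *limit distribution* $(\mu_1,\mu_2)$ is a subsequential weak limit of the measures that put mass $L^{-2}$ at each point of $X_j/L$. We write
$$\psi_K=K^{-s}\phi^1+\phi^2.$$

**Theorem 12 (Ratio locking).** *For each Löschian $K$ there is $\varepsilon_K>0$, depending only on $K$ and $r$, such that statements 1 and 2 hold in the Euclidean metric.*

1. *For all demands and all $\nu_1>\nu_2$, there is $\theta>0$ with the following property. Put $\chi_K=\theta K^{-1-s}\phi^1/\phi^2$. For every limit distribution of asymptotically optimal deployments and every Löschian $K$,*
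$$\mu_1\le K\mu_2\ \text{ on }\{\chi_K<1+\varepsilon_K\},\qquad\mu_1\ge K\mu_2\ \text{ on }\{\chi_K>(1+\varepsilon_K)^{-1}\}.$$
*On the intersection $U_K$ of these two sets, $\mu_1=K\mu_2$, and the density of $\mu_2$ is a positive multiple of $\psi_K^\beta$.*

2. *If $\nu_1=K\nu_2$ and $\max(\phi^1/\phi^2)\le(1+\varepsilon_K)^2\min(\phi^1/\phi^2)$, then*
$$W(\nu_1,\nu_2)=Z(\psi_K,\nu_2).$$

3. *In the grid metric, by contrast, let $\nu_1=K\nu_2$ for a perfect square $K>1$. Then $W(\nu_1,\nu_2)<Z(\psi_K,\nu_2)$ whenever $\phi^1/\phi^2$ is not constant.*

*Proof.* We attach prices to the two kinds of equipment and compare each block with a nested pair of lattices. Steps 1–4 concern the Euclidean metric.

**Step 1 (A block inequality):** Given prices $\lambda_1,\lambda_2>0$ and weights $w_1,w_2>0$, set
$$\lambda=K\lambda_1+\lambda_2,\qquad\psi=K^{-s}w_1+w_2,\qquad\rho=(s\gamma\psi/\lambda)^\beta,$$
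$$\alpha=\frac{K^{-s}w_1}{\psi},\qquad\chi=\frac{\lambda_2w_1}{K^{1+s}\lambda_1w_2},\qquad\xi=\frac{\chi-1}{\alpha+\chi(1-\alpha)}.$$
For a block of a nested deployment, let
$$F=\sum_{j=1}^2(w_je_j+\lambda_jn_j),\qquad z=n_1/K-n_2.$$
Nested perfect lattices of densities $K\rho$ and $\rho$ have the corresponding priced cost
$$F_K=\gamma\psi\rho^{-s}+\lambda\rho=(1+s)\gamma\psi\rho^{-s}.$$

Let $\Delta_1=D_{K\rho}(X_1^B)/|B|$ and $\Delta_2=D_\rho(X_2^B)/|B|$. In $w_1\Delta_1+w_2\Delta_2$, the coefficients of $n_1$ and $n_2$ are $\alpha\lambda/K$ and $(1-\alpha)\lambda$. Also, $\alpha-K\lambda_1/\lambda=\alpha(1-\alpha)\xi$. Therefore
$$F-F_K=w_1\Delta_1+w_2\Delta_2-\lambda\alpha(1-\alpha)\,\xi z.\tag{11}$$

After dilation by $\sqrt\rho$, Lemma 10 gives
$$|z|\le C\rho^{1+s}(\Delta_1+\Delta_2)+C\sqrt\rho/\ell.$$
We have $\lambda\rho^{1+s}=s\gamma\psi$ and $w_j\ge\alpha(1-\alpha)\psi$. With $\varepsilon_K=1/(2Cs\gamma)$, it follows that
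$$F-F_K\ge\lambda\alpha(1-\alpha)\big(2\varepsilon_K|z|-\xi z\big)-o(1).\tag{12}$$
The error is uniform over blocks and over weights in a compact subset of $(0,\infty)^2$. The denominator of $\xi$ lies between $1$ and $\chi$, so
$$\chi\le1+\varepsilon_K\ \Rightarrow\ \xi\le\varepsilon_K,\qquad\chi\ge(1+\varepsilon_K)^{-1}\ \Rightarrow\ \xi\ge-\varepsilon_K.\tag{13}$$

**Step 2 (The cost formula):** Take $w_j=\phi^j(u)$. Under the hypothesis of statement 2, we can choose $\lambda_2/\lambda_1$ so that both conditions in (13) hold on all of $Q$. We then scale the prices so that $\int_Q\rho=\nu_2$. Writing $Z=Z(\psi_K,\nu_2)$, we have
$$\int_QF_K=(1+s)Z,\qquad\lambda_1\nu_1+\lambda_2\nu_2=\lambda\nu_2=sZ.$$
By (12), $F\ge F_K-o(1)$. Integrating and using Lemma 2 gives $W\ge Z$. Patching nested perfect lattices of densities $K\rho(u)$ and $\rho(u)$ on a fine subdivision gives $W\le Z$. This proves statement 2.

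**Step 3 (Prices for a given team):** Let $\nu_1>\nu_2$, and let $-(\lambda_1,\lambda_2)$ be a subgradient of $W$ at $(\nu_1,\nu_2)$. Monotonicity gives $\lambda_j\ge0$. We show that both prices are positive.

If $\lambda_1=0$, then $W(\nu_1',\nu_2)\ge Z(\phi^1,\nu_1)+Z(\phi^2,\nu_2)$ for every $\nu_1'$. But deploying two separate groups gives
$$W(\nu_1',\nu_2)\le Z(\phi^1,\nu_1'-\nu_2)+Z(\phi^2,\nu_2).$$
This is a contradiction for large $\nu_1'$.

If $\lambda_2=0$, then $W(\nu_1,\nu_2)\le W(\nu_1,\nu_1)\le Z(\phi,\nu_1)$, where $\phi=\phi^1+\phi^2$. Choose $c\in(0,1)$ with $\phi^2\ge c\phi$. Since $d(\cdot,X_2)\ge d(\cdot,X_1)$,
$$W(\nu_1,\nu_2)\ge(1-c)Z(\phi,\nu_1)+cZ(\phi,\nu_2)>Z(\phi,\nu_1),$$
which is again a contradiction. We set $\theta=\lambda_2/\lambda_1$.

**Step 4 (Plateaus):** Let $P=W(\nu_1,\nu_2)+\lambda_1\nu_1+\lambda_2\nu_2$. By (3) and the subgradient inequality, every layout of nested patterns has priced cost at least $P$.

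Cut asymptotically optimal deployments into blocks, and let $w_j$ be the block average of $\phi^j$. Lemma 2 gives $\int F\le P+o(1)$. On each block, choose the cheaper of its periodic repetition and the lattice pair from Step 1. This is a layout of nested patterns, so $\int\min(F,F_K)\ge P$. Hence
$$\int_Q(F-F_K)_+\to0.\tag{14}$$

The block values of $\chi$ converge uniformly to $\chi_K$. On a compact subset of $\{\chi_K<1+\varepsilon_K\}$, inequalities (12) and (13) give $z_+\le C(F-F_K)_++o(1)$. By (14), $z_+\to0$ in $L^1$ there. The blocks shrink in $Q$ and the added nets have vanishing mass, so the measures $n_j(u)\,du$ converge weakly to $\mu_j$. Thus $\mu_1\le K\mu_2$ on this set. The same argument with $z_-$ proves the other inequality.

On compact subsets of $U_K$ we have $z\to0$ in $L^1$. Then (11) and (14) give $\Delta_j\to0$ in $L^1$ there. The right side of (7) vanishes only at $n=\rho$ and grows linearly in $n$. So $n_2\to(s\gamma\psi_K/\lambda)^\beta$ in $L^1$ on these subsets. This proves statement 1.

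**Step 5 (Grid metric):** Let $\rho=\nu_2\psi_K^\beta/\int\psi_K^\beta$. Let $f$ be $\phi^1/\psi_K$ minus its $\rho$-weighted mean. Then $\int f\rho=0$, and $f$ is not identically zero.

Near each $u$, use the row pattern from Step 2 of Theorem 11, with second density $\rho(u)$ and a rational ratio approximating $K+\epsilon f(u)$. As the subdivision and the approximation are refined, the counts tend to $\nu_1$ and $\nu_2$. By (10) and Lemma 3,
$$W(\nu_1,\nu_2)\le Z(\psi_K,\nu_2)-\epsilon s\gamma K^{-1-s}\int_Q\phi^1\rho^{-s}f+O(\epsilon^2).$$
Since $\rho^{-s}$ is proportional to $\rho/\psi_K$, the integral is a positive multiple of $\int f^2\rho$. A small $\epsilon>0$ proves statement 3. ∎

**Remark 4 (Plateaus cannot be skipped).** The two sets in statement 1 are relatively open and cover the connected set $Q$. Suppose that $\mu_1(A)>K\mu_2(A)$ and $\mu_1(A')<K\mu_2(A')$ for some Borel sets $A,A'$. Then neither of the two open sets is all of $Q$, so $U_K$ is nonempty. The local ratio therefore crosses a Löschian number only by staying equal to it on an open region.

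## VI. Illustrative Example

Consider a large-team idealization of the firefighting scenario in [1]. All $N$ robots monitor, one third of them can also suppress fires, and service cost is linear in distance.

In open terrain, the ratio $3$ is Löschian. For proportional demands multitasking is free, and it is achieved by placing the monitoring-only robots at the corners of the firefighters' hexagonal cells. For demands that are sufficiently close to proportional, Theorem 12 shows that the same local pattern remains asymptotically optimal, with
$$\mathcal H^*\sim\frac{\gamma}{\sqrt N}\Big(\int_Q\big(\phi^1+\sqrt3\,\phi^2\big)^{2/3}\Big)^{3/2},\qquad\gamma\approx0.377.$$

On a fine grid graph, the ratio $3$ is not commensurate. By Corollary 9, for every pair of demands the same team loses a fraction of the dedicated performance that does not vanish as $N\to\infty$.

Table I evaluates Theorem 8 for proportional demands.

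**Table I.** Largest share of the task-2 equipment that can be placed on dual robots for free.

| $N_1/N_2$ | $4/3$ | $2$ | $9/4$ | $3$ | $4$ | $5$ | $7$ |
|---|---|---|---|---|---|---|---|
| Euclidean | $1/3$ | $0$ | $1/4$ | $1$ | $1$ | $0$ | $1$ |
| Grid | $0$ | $0$ | $1/2$ | $0$ | $1$ | $0$ | $0$ |

## VII. Conclusions and Future Directions

We determined when a large team can serve two tasks from shared positions at no asymptotic cost. The criterion is arithmetic, and it depends on the metric. In the Euclidean plane, changing the ratio of a nested hexagonal pattern requires defects, so the price is linear and optimal deployments lock onto Löschian ratios. On grids, rows can be stretched independently, so the price is quadratic and a constant ratio $m^2>1$ can be improved as soon as the demand mix varies.

Several questions remain open. Our lower-bound constants and plateau widths come from compactness arguments and are not explicit. We have not identified the optimal patterns between plateaus, even at the ratio $2$. Finally, our robots either have a capability or lack it, whereas the simulations in [1] use graded effectiveness. It would be useful to know how large the contrast between robots must be for locking to persist.
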